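# A short convergence proof for Inexact Restoration with finitely many accuracy levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić and Martínez introduced an Inexact Restoration method for minimizing a function that can be evaluated at finitely many levels of accuracy. Their main theorem says that the method eventually works at the highest level and that its search directions tend to zero. A short, self-contained proof of this theorem is given, which needs no positive lower bound on the penalty parameter. It assumes that the restoration phase can always be carried out and that the estimates of the objective value are bounded below. The continuity, Lipschitz continuity, and remaining boundedness hypotheses of the original theorem are not needed.

**Key words:** Inexact Restoration, inexact evaluations, penalty parameter, global convergence.

## 1 Introduction

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be approximations of an objective function, of which $f_N$ is the most accurate and, typically, the most expensive. They may be sample averages of growing size, or outputs of an inner procedure stopped after more and more steps. The goal is to minimize $f_N$ while making as much use as possible of the cheaper functions. The levels $N_0,N_1,\dots$ chosen by a method form its *schedule sequence*.

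Krejić and Martínez [10] generate this sequence by applying Inexact Restoration (IR) [9, 11] to the problem

$$\text{Minimize } z \text{ subject to } z=f_M(x),\ M=N. \tag{1}$$

Their iterates are triplets $(z_k,x_k,N_k)$, accepted according to a merit function with penalty parameter $\theta_k$. Theorem 2.1 of [10] states that $N_k=N$ for large $k$ and that the search directions $p_k$ tend to zero. It assumes that restoration is always possible, that every $f_M$ is continuous, that $f_N$ is Lipschitz continuous, and that $\{z_k\}$ and $\{x_k\}$ are bounded.

The proof in [10], modeled on [7], begins by bounding $\theta_k$ away from zero. That bound yields a uniform lower bound on the step lengths. Together with a bound on the infeasibilities, it also controls a correction series produced by the changes of $\theta_k$. Lipschitz continuity then accounts for the effect of restoration on $f_N$. The approach was extended in [4, 5, 6], and a general framework for IR merit functions is given in [3]. The trust-region variants in [1, 2] also start by bounding the penalty parameter away from zero.

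The proof given here avoids all of these estimates by means of two observations.

- The optimization phase preserves the residual $z-f_M(x)$, so it can change the infeasibility only by changing the level $M$. There are finitely many levels, and so a short step cannot change the infeasibility at all. Such a step is acceptable however small $\theta_k$ is.
- If $z$ is measured from a lower bound and the merit function is divided by $1-\theta_k$, then reducing $\theta_k$ cannot increase the result. The acceptance test therefore telescopes with no correction term.

Both observations have antecedents. Bellavia, Krejić, and Morini [1, Lemma 2.1] note that a small trust region forces the restored level, and use this to show that a step of their method is well defined. That descent at the restored level implies the merit test is noted in [6, Remark 4.2]. Shifting and rescaling a merit function to make it monotone is a known device for penalty methods; see, for example, [8]. Within IR, the closest argument is that of Bellavia, Krejić, Morini, and Rebegoldi [2, (3.26)–(3.30)], whose shift uses an upper bound on the infeasibility. The contribution of this note is to combine these ideas so that neither that upper bound nor a positive lower bound on $\theta_k$ is required.

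Section 2 contains the algorithm and the complete proof, which invokes no result from the literature. Section 3 comments on the scope of the argument.

## 2 Inexact Restoration algorithm

Let $g:\{1,\dots,N\}\to\mathbb R$ be strictly decreasing with $g(N)=0$, and let $\|\cdot\|$ be any norm. For a triplet $w=(z,x,M)$, the infeasibility and the merit function are

$$h(w)=|z-f_M(x)|+g(M),\qquad \phi(w,\theta)=\theta z+(1-\theta)h(w). \tag{2}$$

The following is Algorithm 2.1 of [10] in abbreviated notation. We write $w_k=(z_k,x_k,N_k)$ for the iterate, $\tilde w_k=(u_k,y_k,\tilde N_{k+1})$ for the restored point, $h_k=h(w_k)$, and $\tilde h_k=h(\tilde w_k)$.

**Algorithm 2.1** The data are $w_0$, constants $r,\tau,\theta_0\in(0,1)$, and constants $\beta,\gamma,\bar\gamma>0$. For $k=0,1,2,\dots$ perform the following steps.

**Step 1.** (Restoration) Choose $\tilde w_k$, with $N_k<\tilde N_{k+1}\le N$ if $N_k<N$ and $\tilde N_{k+1}=N$ otherwise, so that

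$$\tilde h_k\le r h_k, \tag{3}$$

$$\|(u_k,y_k)-(z_k,x_k)\|\le\beta h_k. \tag{4}$$

**Step 2.** (Penalty parameter) If the inequality

$$\phi(\tilde w_k,\theta)\le\phi(w_k,\theta)-\frac{1-r}{2}(h_k-\tilde h_k) \tag{5}$$

holds for $\theta=\theta_k$, keep $\theta_{k+1}=\theta_k$. Otherwise put

$$\theta_{k+1}=\frac{(1+r)(h_k-\tilde h_k)}{2\,[u_k-z_k+h_k-\tilde h_k]}.$$

**Step 3.** (Optimization) A direction $p_k\in\mathbb R^n$ and levels $N_{k+1}(\alpha)\in\{1,\dots,N\}$ determine, for $\alpha\in(0,1]$, the trial points

$$
\begin{aligned}
w_k(\alpha)&=\big(u_k+d_k(\alpha),\ y_k+\alpha p_k,\ N_{k+1}(\alpha)\big),\\
d_k(\alpha)&=f_{N_{k+1}(\alpha)}(y_k+\alpha p_k)-f_{\tilde N_{k+1}}(y_k).
\end{aligned}\tag{6}
$$

**Step 3.1.** Choose $p_k$ and $N_{k+1}(\cdot)$ so that every $\alpha\in(0,\tau]$ satisfies $N_{k+1}(\alpha)\le\tilde N_{k+1}$ and

$$d_k(\alpha)\le-\gamma\alpha\|p_k\|^2, \tag{7}$$

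$$h(w_k(\alpha))\le\tilde h_k+\bar\gamma\alpha^2\|p_k\|^2. \tag{8}$$

**Step 3.2.** Call $\alpha\in(0,1]$ *acceptable* if it satisfies (7), (8), and

$$\phi(w_k(\alpha),\theta_{k+1})\le\phi(w_k,\theta_{k+1})-\frac{1-r}{2}(h_k-\tilde h_k). \tag{9}$$

Take an acceptable $\alpha_k$ as large as possible.

**Step 4.** Put $w_{k+1}=w_k(\alpha_k)$.

As in [10], the words "as large as possible" are used only through the following property:

$$\text{if every }\alpha\in(0,a]\text{ is acceptable, then }\alpha_k\ge a/2. \tag{10}$$

The largest acceptable step, when it exists, has this property. So does the step obtained by successive halving from $\alpha=1$, which is the rule implemented in [10].

Step 3.1 can always be completed, for instance with $p_k=0$ and $N_{k+1}(\alpha)=\tilde N_{k+1}$. For Step 1 we make the same assumption as [10].

**Assumption A1** Step 1 can be carried out at every iteration.

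The first lemma records what Step 2 is designed to do. It is the elementary part of [10, Lemma 2.1].

**Lemma 2.1.** *Under A1, for every $k$ we have $0\le\theta_{k+1}\le\theta_k<1$, and (5) holds with $\theta=\theta_{k+1}$.*

*Proof.* Inequality (5) reads $\theta A\le B$, where $A=u_k-z_k+h_k-\tilde h_k$ and $B=\frac{1+r}{2}(h_k-\tilde h_k)$. By (3), $B\ge0$. Suppose inductively that $\theta_k\in[0,1)$. Either $\theta_kA\le B$ and $\theta_{k+1}=\theta_k$, or $\theta_kA>B$, in which case $A>0$ and $\theta_{k+1}=B/A\in[0,\theta_k)$. □

Since $g$ is strictly decreasing on a finite set, we can fix $\delta>0$ such that

$$\bar\gamma\delta^2<g(M)-g(M+1)\qquad\text{for all }1\le M<N. \tag{11}$$

The next lemma shows, in particular, that Step 3.2 is well defined.

**Lemma 2.2.** *Under A1, every $\alpha\in(0,\tau]$ with $\alpha\|p_k\|\le\delta$ is acceptable.*

*Proof.* Conditions (7) and (8) hold by Step 3.1. By (6), the residual $z-f_M(x)$ has the same value at $w_k(\alpha)$ and at $\tilde w_k$. Hence, by (8),

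$$g(N_{k+1}(\alpha))-g(\tilde N_{k+1})=h(w_k(\alpha))-\tilde h_k\le\bar\gamma\delta^2 .$$

By (11), this rules out $N_{k+1}(\alpha)<\tilde N_{k+1}$. The two levels therefore coincide, and $h(w_k(\alpha))=\tilde h_k$. Since $d_k(\alpha)\le0$, we get $\phi(w_k(\alpha),\theta_{k+1})\le\phi(\tilde w_k,\theta_{k+1})$, and (9) follows from Lemma 2.1. □

We can now prove the main theorem. It contains [10, Theorem 2.1], since the conclusions are the same and the hypotheses are weaker.

**Theorem 2.1.** *Suppose that A1 holds and that the sequence $\{z_k\}$ generated by Algorithm 2.1 is bounded below. Then there is $k_0$ such that $N_k=\tilde N_{k+1}=N$ for all $k\ge k_0$, and $\lim_{k\to\infty}\|p_k\|=0$.*

*Proof.* Let $m$ be a lower bound for $\{z_k\}$, and put

$$c=\frac{(1-r)^2}{2},\qquad \sigma_k=\frac{\theta_k}{1-\theta_k},\qquad V_k=\sigma_k(z_k-m)+h_k\ge0 .$$

By (9) and (3), $\phi(w_{k+1},\theta_{k+1})\le\phi(w_k,\theta_{k+1})-ch_k$. Divide by $1-\theta_{k+1}\in(0,1]$ and subtract $\sigma_{k+1}m$. Since $\sigma_{k+1}\le\sigma_k$ by Lemma 2.1, we obtain

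$$V_{k+1}\le\sigma_{k+1}(z_k-m)+h_k-ch_k\le V_k-ch_k .$$

Therefore

$$\sum_{k=0}^\infty h_k\le V_0/c. \tag{12}$$

If $N_k<N$, then $h_k\ge g(N-1)>0$, and by (12) this happens only finitely often. Thus $N_k=N$ for all large $k$, and then $\tilde N_{k+1}=N$ by Step 1.

By (4) and the equivalence of norms, there is a constant $b>0$ with $u_k\le z_k+bh_k$ for all $k$. Since $z_{k+1}=u_k+d_k(\alpha_k)$, condition (7) gives

$$\gamma\alpha_k\|p_k\|^2\le u_k-z_{k+1}\le z_k-z_{k+1}+bh_k .$$

Summing and using (12), we get $\gamma\sum_k\alpha_k\|p_k\|^2\le z_0-m+bV_0/c$, so $\alpha_k\|p_k\|^2\to0$. When $p_k\ne0$, Lemma 2.2 and (10) give $2\alpha_k\ge\min\{\tau,\delta/\|p_k\|\}$. Hence, for all $k$,

$$\min\{\tau\|p_k\|^2,\ \delta\|p_k\|\}\le2\alpha_k\|p_k\|^2 .$$

The right-hand side tends to zero, and so $\|p_k\|\to0$. □

**Remark**

The proof also gives two quantitative facts. By (12), if $N\ge2$, at most $V_0/(c\,g(N-1))$ iterates have $N_k<N$. The last display shows that $\sum_k\|p_k\|^2<\infty$, because the minimum equals its first argument for large $k$.

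The hypothesis on $\{z_k\}$ is automatic when the functions $f_M$ are bounded below. Indeed, let $e_k=|z_k-f_{N_k}(x_k)|$. By (6) and (3), $e_{k+1}\le\tilde h_k\le r(e_k+g(1))$. Induction gives $e_k\le\max\{e_0,\ rg(1)/(1-r)\}$, so $z_k$ stays within a fixed distance of $f_{N_k}(x_k)$.

## 3 Conclusions

Under A1 and a lower bound on $\{z_k\}$, the convergence theorem of [10] follows from two telescoping sums and the fact that a short step cannot change the accuracy level. No regularity of the functions $f_M$ is involved. The penalty parameter is indeed bounded away from zero, as shown in [10], but the theorem does not depend on this.

Lemma 2.2 uses the finiteness of the set of levels, which is part of the setting of [10]. We make no claim about IR methods with a continuum of accuracy levels. As in [10], passing from $\|p_k\|\to0$ to stationarity for $f_N$ requires smoothness and a gradient-related choice of $p_k$.

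## References

[1] S. Bellavia, N. Krejić, and B. Morini, Inexact restoration with subsampled trust-region methods for finite-sum minimization, arXiv:1902.01710.

[2] S. Bellavia, N. Krejić, B. Morini, and S. Rebegoldi, A stochastic first-order trust-region method with inexact restoration for finite-sum minimization, arXiv:2107.03129.

[3] E. G. Birgin, L. F. Bueno, T. Martini, D. Moreno, T. A. Senne, and T. Siqueira, A general merit function-based global convergent framework for nonlinear optimization, preprint, Optimization Online (2024).

[4] E. G. Birgin, N. Krejić, and J. M. Martínez, On the employment of inexact restoration for the minimization of functions whose evaluation is subject to errors, Mathematics of Computation 87 (2018), 1307–1326.

[5] E. G. Birgin, N. Krejić, and J. M. Martínez, Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact, Mathematics of Computation 89 (2020), 253–278.

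[6] E. G. Birgin, N. Krejić, and J. M. Martínez, Inexact restoration for derivative-free expensive function minimization and applications, arXiv:2009.09062.

[7] L. F. Bueno, A. Friedlander, J. M. Martínez, and F. N. C. Sobral, Inexact Restoration method for derivative-free optimization with smooth constraints, SIAM Journal on Optimization 23 (2013), no. 2.

[8] R. H. Byrd, J. C. Gilbert, and J. Nocedal, A trust region method based on interior point techniques for nonlinear programming, Mathematical Programming 89 (2000), 149–185.

[9] A. Fischer and A. Friedlander, A new line search inexact restoration approach for nonlinear programming, Computational Optimization and Applications 46 (2010), 333–346.

[10] N. Krejić and J. M. Martínez, Inexact Restoration approach for minimization with inexact evaluation of the objective function, Mathematics of Computation 85 (2016), 1775–1791. Statement numbers refer to the version of December 8, 2014.

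[11] J. M. Martínez and E. A. Pilotta, Inexact restoration algorithms for constrained optimization, Journal of Optimization Theory and Applications 104 (2000), 135–163.
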